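# Inclusion driven learning of almost every sparse Bayesian Network

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian Networks; inclusion boundary; greedy equivalence search; random DAGs.

## Abstract

A hill-climber that searches the inclusion boundary recovers a faithful Bayesian Network from unbounded data, but on its way it may build a model much larger than the true one. This detour governs both the time and the amount of data that it needs.

We prove that the detour is confined to the *core* of the true DAG, a set of vertices defined by the graph alone. In a random DAG of any fixed average degree, the size of the core is bounded in probability. Hence, for every positive faithful distribution, the hill-climber takes one step per true arc plus a bounded number of further steps. A nearly linear number of random covered arc reversals reproduces each of its neighborhoods. For Gaussian models with random coefficients of magnitude at most one, we obtain exact recovery from polylogarithmically many records, without assuming strong faithfulness or anything about the search path.

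## 1 Introduction

The equivalence classes of acyclic digraphs (≡ DAGs) are partially ordered by inclusion of their conditional independence (≡ CI) restrictions. The immediate neighbors of a class in this order form its *inclusion boundary*. Castelo and Kočka (2002) argued that local search should be organized around this boundary. The same neighborhood underlies greedy equivalence search (≡ GES), whose large-sample correctness was proved by Chickering (2002).

Correctness says nothing about the route. Castelo and Kočka observe that the search may pass through a model bigger than the true one, and that keeping this model small is crucial with finite data. Their best runs on the Alarm network, which has 46 arcs, took only 48 steps. They also conjecture that the boundary can be simulated by repeated covered arc reversal (≡ RCAR).

Later work has mostly avoided the detour or assumed it away. Chickering and Meek (2015) and Chickering (2020) redesign the backward phase of GES so that it tolerates a large model. Nazaret and Blei (2024) and Ejaz and Bareinboim (2025) change the search to discourage false arcs. Zhou and Chang (2023) bound the degrees in the search space and impose a strong beta-min condition.

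The closest result is by Nandy et al. (2018). They prove high-dimensional consistency of GES under strong faithfulness and the assumption that the oracle forward phase stays sparse. They support that assumption by simulation, and prove that there is no detour for Gaussian models whose skeleton is a forest. Guarantees designed for random graphs are known for a constraint-based method (Sondhi and Shojaie, 2019).

This paper makes four contributions.

1. For every DAG, the hill-climber inserts false arcs only inside the core (Theorem 4.1).
2. In a random DAG with $n$ vertices, arc set $E$ and fixed average degree $c$, it reaches the true model in $|E|+O_P(1)$ steps (Theorem 5.1). No search that changes one adjacency at a time can take fewer than $|E|$. For $c>1$ these graphs are far from forests, since they have linearly many independent cycles.
3. On these DAGs, pooled calls to RCAR generate the whole boundary at every step (Theorem 6.1).
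4. For Gaussian models on these DAGs, exact recovery holds with far fewer records than variables (Theorem 7.2). The search is unmodified, and the score has a penalty quadratic in the number of parents.

The idea of ranking true arcs above false ones by information inequalities goes back to Chow and Liu (1968) and, for polytrees, Rebane and Pearl (1987). The new difficulty is that the hill-climber can make mistakes, and we must show that they do not spread.

The next section fixes the notation and recalls the results that we use.

## 2 Preliminaries

### 2.1 Graphical Terminology

Throughout, $G=(V,E)$ is the true DAG and $n=|V|$. We write $pa(v)$, $an(v)$ and $de(v)$ for the parents, ancestors and descendants of $v$, where $v\in an(v)$ and $v\notin de(v)$. A subscript indicates a DAG other than $G$.

Paths and cycles repeat no vertex and need not be directed. A *collider* on a path or cycle is a vertex into which both of its arcs point. A *trek* is a path without colliders, possibly a single vertex. Each vertex of a trek is an ancestor of one of its ends. Two vertices are joined by a trek iff they have a common ancestor. A set is *ancestral* if it contains the ancestors of its members.

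### 2.2 Faithfulness

We identify vertices with random variables. Their distribution $P$ is either positive and categorical or nonsingular Gaussian. It is always *faithful* to $G$: its CI restrictions are exactly the d-separations of $G$. It therefore satisfies the following properties (Pearl, 1988, Chapter 3).

- *Intersection:* $A\perp B\mid C\cup S$ and $A\perp C\mid B\cup S$ imply $A\perp B\cup C\mid S$.
- *Composition:* $A\perp B\mid S$ and $A\perp C\mid S$ imply $A\perp B\cup C\mid S$.
- *Weak transitivity:* for a vertex $y$, $A\perp B$ and $A\perp B\mid y$ imply $A\perp y$ or $B\perp y$.

A DAG is an *I-map* if $P$ is Markov over it. Every I-map contains all the adjacencies of $G$.

### 2.3 Markov Equivalence

**Theorem 2.1.**

1. *(Verma and Pearl, 1990) Two DAGs are equivalent iff they have the same skeleton and immoralities.*
2. *(Chickering, 1995) Two DAGs are equivalent iff they are connected by reversals of covered arcs, that is, arcs $u\to v$ with $pa(v)=pa(u)\cup\{u\}$.*
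3. *(Chickering, 2002) If an I-map $H$ is not equivalent to $G$, then some DAG equivalent to $H$ remains an I-map after the removal of one arc.*

### 2.4 Moves and the Hill-Climber

By Chickering (2002), the inclusion boundary of a class consists of the classes obtained by adding or removing one arc in one of its members. The *addition* $(x,y\mid S)$ adds $x\to y$ to a member in which $y$ has parent set $S$. The *removal* $(x,y\mid S)$ removes $x\to y$ from a member in which $y$ has parent set $S\cup\{x\}$. The *gain* of a triple is the conditional mutual information $I(x;y\mid S)$.

**Lemma 2.1.** *A move can be made in every member in which $y$ has the required parent set, and always leads to the same class. The additions $(x,y\mid\emptyset)$ and $(y,x\mid\emptyset)$, when both exist, lead to the same class.*

*Proof.* If the addition is possible in one member, then $S$ d-separates $x$ from $y$ in all members. So $x$ is not a descendant of $y$ in any member where $y$ has parent set $S$. The addition destroys the immoralities with ends $x,y$, and creates $x\to y\leftarrow s$ for each $s\in S$ not adjacent to $x$. The removal destroys the latter immoralities, and creates $x\to w\leftarrow y$ for each common neighbor $w\notin S$. Now apply Theorem 2.1. □

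The *hill-climber* starts at the empty DAG. It moves to a highest-scoring class in the inclusion boundary for as long as this raises the score. GES does the same using first only additions and then only removals.

## 3 The Core of a DAG

Let $A$ be an ancestral set. We form the multigraph $G/A$ by contracting each connected component of the subgraph induced by $A$ to one node. The arcs inside $A$ are discarded and all other arcs are kept. Contracted nodes have no incoming arcs, so $G/A$ is acyclic.

**Definition 3.1.** *Knot, closed set.* A *knot* is a cycle with at most two colliders. A pair of parallel arcs counts as a knot. An ancestral set $A$ is *closed* if $G/A$ has no knot.

**Lemma 3.1.** *There is a unique smallest closed set.*

*Proof.* Let $A\subseteq B$ be ancestral sets with $B$ closed, and let $C$ be a knot of $G/A$. We claim that every arc of $C$ lies inside $B$. Otherwise the arcs of $C$ not inside $B$ form a closed trail in $G/B$, which contains a cycle. A collider of that cycle is a vertex outside $B$ into which two arcs of $C$ point, so it is a collider of $C$. The cycle is then a knot of $G/B$, a contradiction.

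Now let $A$ be the intersection of two closed sets. By the claim, a knot of $G/A$ would have all its arcs inside $A$, which is impossible. Thus $A$ is closed. As $V$ is closed, the lemma follows. □

**Definition 3.2.** *Core.* The *core* $K$ of $G$ is its smallest closed set. Its connected components are the *cells*. A vertex is *outer* if it is not in $K$, and an arc of $G$ is *outer* if its head is outer.

We write $Q=G/K$, and $[v]$ for the node of $Q$ containing $v$. Let $\nu(G)$ be the number of non-adjacent pairs that lie in a common cell, so that $2\nu(G)\le |K|^2$.

**Lemma 3.2.**

1. *Let $v$ be an outer vertex with $pa(v)\ne\emptyset$, and let $x\notin de(v)\cup\{v\}$. Then $v$ has a parent $u$, called its* gate *for $x$, such that with $R=pa(v)\setminus\{u\}$,*
$$\{x,u\}\perp R,\qquad\text{and}\qquad x\perp R\cup\{v\}\mid u\quad\text{if }x\neq u.$$
*If $x\in pa(v)$, then the gate is $x$.*
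2. *If $v_0\to\dots\to v_l$ is a path of outer arcs and $W_0=([v_0]\cup pa(v_0))\setminus\{v_0\}$, then $W_0,v_0,\dots,v_l$ is a Markov chain.*

*Proof.* Two different treks between the same nodes of $Q$ would part at one node and next meet at another. This would give a cycle whose only possible colliders are those two nodes. So two nodes of $Q$ are joined by at most one trek.

Let $v$ be outer, and let $z$ be a node of $Q$ other than $v$ and its descendants. A trek from $z$ to $[u]$, where $u\in pa(v)$, avoids $v$. It therefore extends by $u\to v$ to a trek from $z$ to $v$. Hence $z$ has a common ancestor with $[u]$ for at most one parent $u$ of $v$. In particular, different parents of $v$ have no common ancestor.

Suppose that a set $W$ contains $u$, avoids $de(v)\cup\{v\}$, and has no common ancestor with $R=pa(v)\setminus\{u\}$. Then
$$p(W,R,v)=p(W)\,p(R)\,p(v\mid u,R),$$
so $W\perp R$ and $W\setminus\{u\}\perp R\cup\{v\}\mid u$.

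For statement 1, take $z=[x]$. Let $u$ be the exceptional parent, or any parent if there is none, and take $W=\{x,u\}$. For statement 2, take $v=v_j$, $u=v_{j-1}$, $z=[u]$ and $W=W_0\cup\{v_0,\dots,v_{j-1}\}$. All of this $W$ lies in ancestors of $z$. □

## 4 Heuristic Search

### 4.1 Confined Classes

**Definition 4.1.** *Confined DAG, safe addition.* A DAG is *confined* if each of its arcs either is an outer arc of $G$, with the same direction, or joins two vertices of one cell. A class is confined if it has a confined member. An addition is *safe* if it turns a confined member into a confined DAG.

Inside the cells a confined DAG is arbitrary. Since $Q$ is acyclic, any missing outer arc can be added safely. Since $Q$ has neither triangles nor parallel arcs, no outer arc lies in a triangle of a confined DAG.

Call $y$ *free* in a confined DAG $H$ if $an_H(y)$ induces a single directed path of outer arcs. This includes the case $pa_H(y)=\emptyset$.

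**Lemma 4.1.** *Let $H'$ be any member of a confined class, and obtain $H$ from $H'$ by giving all outer arcs their direction in $G$. Then $H$ is a confined member of the class. If an outer arc $u\to v$ is reversed in $H'$, then $pa_H(v)=\{u\}$. For each $y$, the set $S=pa_{H'}(y)$ has one of the following forms:*

- **(A)** $S=pa_H(y)$;
- **(B)** $S=\emptyset$ *and $y$ is free in $H$;*
- **(C)** $S=\{w\}$, *where $y\to w$ is an outer arc, $pa_H(w)=\{y\}$, and $y$ is free in $H$.*

*Proof.* $H$ is acyclic because $Q$ is acyclic and $H'$ is acyclic on each cell. An immorality of a confined DAG either lies in a cell or consists of two outer arcs. $H$ has the same immoralities of the first kind as $H'$, and the same of the second kind as any confined member. So $H$ belongs to the class.

Suppose $u\to v$ is reversed in $H'$. This arc lies in no triangle, so another parent of $v$ in $H$, or of $u$ in $H'$, would give an immorality present in only one of the two DAGs. Hence $pa_H(v)=\{u\}$ and $pa_{H'}(u)=\{v\}$. Every arc of $H$ into $u$ is therefore also reversed, and so is outer. Repeating the argument shows that $u$ and $v$ are free.

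We get (C) if an arc out of $y$ is reversed, (B) if only an arc into $y$ is reversed, and (A) otherwise. □

**Lemma 4.2.** *A confined class that is not an I-map has a safe addition with positive gain.*

*Proof.* Let $H$ be a confined member. A missing outer arc has positive gain by faithfulness. Suppose none is missing. $P$ is the product of its marginals on the cells and the conditionals of the outer vertices given their parents. So the marginal on some cell is not Markov over $H$. Some $y$ in that cell then depends, given $pa_H(y)$, on its other non-descendants in the cell. By composition it depends on a single one, $x$, and $(x,y\mid pa_H(y))$ is the required addition. □

### 4.2 Reductions

We now compare arbitrary additions with safe ones. Call $s$ a *partner* of $y$ if they are joined by an outer arc of $G$, or if they lie in one cell and are dependent. Partners are always dependent.

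**Definition 4.2.** *Reduction.* A *reduction* replaces a triple by another according to one of the rules below. The first two entries of a triple may be exchanged at any time.

| Rule | Replacement | Condition |
|---|---|---|
| R1 | $(x,y\mid S)\mapsto(u,y\mid S)$ | $u\notin S\cup\{x,y\}$ and $x\perp y\mid S\cup\{u\}$ |
| R2 | $(x,y\mid S)\mapsto(x,y\mid\emptyset)$ | $x\perp S\mid y$ |
| R3 | $(x,y\mid\emptyset)\mapsto(x,y\mid S)$ | $x\perp S$ |
| R4 | $(x,y\mid w)\mapsto(x,w\mid y)$ | $x\perp y$ |

R1 and R4 are always *strict*. R2 and R3 are *strict* if $S$ contains a partner of $y$.

**Lemma 4.3.** *No reduction lowers the gain. A strict reduction raises every positive gain.*

*Proof.* By the chain rule, the four rules raise the gain by
$$I(u;y\mid S\cup\{x\}),\qquad I(x;S),\qquad I(x;S\mid y),\qquad I(x;w),$$
respectively. Suppose that this amount is zero for a strict reduction. For R1, intersection gives $x\perp y\mid S$. For R2 and R3, we have $x\perp S$, $x\perp S\mid y$ and $S\not\perp y$, so weak transitivity gives $x\perp y$. For R4, composition gives $x\perp\{y,w\}$. In each case the original gain is zero. □

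The following lemma is the main step of the paper.

**Lemma 4.4.** *At a confined class, every addition $(x,y\mid S)$ with positive gain can be turned into a safe addition by a possibly empty sequence of reductions. Moreover, one of the following holds:*

1. *One of these reductions is strict.*
2. *The two additions lead to the same class.*
3. *The safe addition is $(y,x\mid\emptyset)$, while $S\ne\emptyset$ and $S\perp\{x,y\}$.*

*Proof.* Let the addition be made in $H'$, and take $H$ as in Lemma 4.1. We first treat a configuration that will occur twice.

*Descent.* Suppose that $S\subseteq pa_H(y)$ and that $G$ has a path of outer arcs $v_0\to\dots\to v_l=x$ with $v_0\in[y]$. Suppose also that an arc $u\to v$ of this path is missing from $H$. Then $S\cup\{y\}\subseteq[v_0]\cup pa(v_0)$, and Lemma 3.2 justifies the reductions
$$(x,y\mid S)\overset{R1}{\mapsto}(v,y\mid S)\overset{R1}{\mapsto}(v,u\mid S)\overset{R2}{\mapsto}(v,u\mid\emptyset)\overset{R3}{\mapsto}(u,v\mid pa_H(v)).$$
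Steps that change nothing are omitted. In the second step $u\notin S$, since otherwise $I(v;y\mid S)=0$. The last triple is a safe addition.

If no step is strict, then $x=v$, $y=u$, $pa_H(x)=\emptyset$, and $S$ contains no partner of $y$. For $S=\emptyset$, Lemma 2.1 gives alternative 2. Otherwise each vertex of $S$ lies in the cell of $y$ and is independent of $y$, so $S\perp y$ by composition. Together with $S\perp x\mid y$, this gives alternative 3.

*Case (A).* Here $S=pa_H(y)$ and $x\notin de_H(y)$. We may assume that the addition is not safe, so $x\notin[y]$.

Suppose that $x$ is a descendant of $[y]$ in $Q$, along a path $v_0\to\dots\to v_l=x$. If an arc of the path is missing from $H$, use descent. If none is missing, then $x\in de_H(v_0)$, so $v_0\notin de_H(y)\cup\{y\}$. In particular $[y]$ is a cell. By Lemma 3.2 and the positive gain, $v_0\notin S$. Then R1 gives the safe addition $(v_0,y\mid S)$.

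Suppose that $x$ is not such a descendant. If $[y]$ were a source of $Q$, then $x$ would be independent of $S\cup\{y\}$. So $y$ is outer and has a gate $u$ for $x$. We have $u\ne x$ because the addition is not safe, and $u\notin S$ because its gain is positive. Then R1 gives the safe addition $(u,y\mid S)$.

*Case (B).* Here the empty set d-separates $x$ and $y$ in $H$. We prove the conclusion for every triple $(x,y\mid\emptyset)$ of positive gain such that $y$ is free and no trek of $H$ joins $x$ and $y$. We use induction on $|an_H(y)|$.

If $pa_H(y)=\emptyset$, we are in case (A). Otherwise $y$ is outer and $pa_H(y)=\{y'\}$. If $x\in de(y)$, then an arc of the directed path from $y$ to $x$ is missing from $H$, and we use descent. If not, let $u$ be the gate of $y$ for $x$, and note that $x\neq y'$.

- If $u=y'$, then R1 gives $(x,y'\mid\emptyset)$, to which the induction hypothesis applies.
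- If $u\ne y'$, then $x\perp y'$. A strict R3 gives $(x,y\mid y')$, an addition of form (A).

*Case (C).* Here $S=\{w\}$. If $x\in de(w)$, the gain would be zero by Lemma 3.2. So $w$ has a gate $u$ for $x$. As $w$ is outer, $de_H(w)\subseteq de(w)$, and thus $x\notin de_H(w)$.

- If $u\ne y$, then $x\perp y$. R4 gives $(x,w\mid y)$, an addition of form (A).
- If $u=y$, then $x\perp w\mid y$, and a strict R2 gives $(x,y\mid\emptyset)$. A trek of $H$ between $x$ and $y$ would avoid $w$, which is an ancestor of neither. It would then be active given $w$, although $w$ d-separates $x$ and $y$ in $H$. So there is no such trek, and case (B) applies. □

### 4.3 The Path of the Hill-Climber

**Definition 4.3.** *Accurate score.* A score is *accurate* if the following hold at every confined class.

- **(S1)** If the class is not an I-map, every highest-scoring move raises the score and leads to the same class as some safe addition.
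- **(S2)** If the class is an I-map, no addition raises the score, and a removal raises it iff its gain is zero.

**Lemma 4.5.** *With an accurate score, the hill-climber and GES visit only confined classes. They stop at the class of $G$ after at most $|E|+2\nu(G)$ steps.*

*Proof.* The empty DAG is confined. By (S1), both algorithms make additions through confined classes until they reach an I-map. This I-map has $|E|+e$ arcs with $e\le\nu(G)$.

A removal from an I-map leaves an I-map iff its gain is zero. Such a removal cannot concern an outer arc. So it concerns an arc inside a cell, whose head has a parent set of form (A). By Lemma 2.1 it can be made in a confined member, and the result is confined. By (S2) and Theorem 2.1, these removals continue until the class of $G$ is reached. There are $e$ of them. □

For $N$ independent categorical records we use the penalized score of Castelo and Kočka (2002). It is the average maximized log-likelihood minus $f(N)/N$ times the number of free parameters. We assume $f(N)\to\infty$ and $f(N)/N\to0$, as holds for BIC.

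**Theorem 4.1.** *Let $P$ be a positive categorical distribution faithful to any DAG $G$. With probability tending to one as $N\to\infty$, the hill-climber and GES visit only confined classes, and reach the class of $G$ in at most $|E|+2\nu(G)$ steps.*

*Proof.* We show that the score is accurate with probability tending to one. Let $d_v\ge2$ be the number of states of $v$. The addition $(x,y\mid S)$ changes the score by
$$\hat I(x;y\mid S)-\frac{f(N)}N(d_x-1)(d_y-1)\prod_{s\in S}d_s,$$
where $\hat I$ is the empirical information. The corresponding removal changes it by the opposite amount. Each of the finitely many empirical informations converges to its true value, and is $O_P(1/N)$ when that value is zero. At an I-map every addition has zero gain, so (S2) follows.

At any other confined class, let $g$ be the largest gain of a safe addition. By Lemma 4.2, $g>0$. That addition raises the score by $g+o_P(1)$, so it beats all removals and all additions of gain below $g$. By Lemmas 4.3 and 4.4, every remaining addition satisfies alternative 2 or 3. In alternative 3,
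$$\hat I(x;y\mid S)-\hat I(x;y)\le\hat I(x;S\mid y)=O_P(1/N),$$
while the penalty exceeds that of the safe addition $(y,x\mid\emptyset)$ by at least $f(N)/N$. So the safe addition wins, which proves (S1). □

## 5 Random DAGs

Let $\mathcal D(n,c)$ be the random DAG on $\{1,\dots,n\}$ in which each arc $i\to j$ with $i<j$ is present independently with probability $p=c/n$. This is the usual simulation model for structural learning (Kalisch and Bühlmann, 2007). The learner does not know the order. We write *whp* for "with probability tending to one as $n\to\infty$".

The model may have many cycles, but few that consist of a small number of directed paths.

**Lemma 5.1.** *For $j\ge0$, the expected number of $m$-tuples of directed paths whose union has at least $j$ more arcs than vertices is at most $p^j\exp(2^mc)$.*

*Proof.* A directed path is determined by its vertex set. So a set of $k$ vertices carries at most $2^{mk}$ tuples, and the expectation is at most $\sum_k\binom nk2^{mk}p^{k+j}\le p^j\exp(2^mc)$. □

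**Theorem 5.1.** *For $G\sim\mathcal D(n,c)$ and $t>0$,*
$$\Pr(|K|>t)\le\frac{e^{32c}}t+\frac cn\exp(2^{16}c).$$
*Consequently, for fixed $c$ and $\delta>0$, there is a constant $B$ such that, for large $n$, $G$ has the following property with probability at least $1-\delta$. For every positive categorical distribution faithful to $G$, the large-sample hill-climber reaches the class of $G$ in at most $|E|+B$ steps, and every boundary it meets has at most $Bn^2$ classes.*

*Proof.* Let $\mathcal E$ be the event that no union of at most 16 directed paths has more arcs than vertices. By Lemma 5.1 it fails with probability at most $p\exp(2^{16}c)$. On $\mathcal E$, no connected union of this kind contains two different cycles.

Let $A$ be the union of the sets $an(C)$ over all knots $C$ of $G$. A knot is a union of at most four directed paths. So each vertex of $A$ begins the last path of a 5-tuple whose union is connected and contains a cycle. Lemma 5.1 with $j=0$ gives $\mathbb E|A|\le e^{32c}$. It remains to show that $A$ is closed on $\mathcal E$.

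If two different knots had a common ancestor, ten directed paths would form a connected graph with two cycles. So the sets $an(C)$ are disjoint. Being ancestral and connected, they are the components of $A$.

Suppose that $C'$ is a knot of $G/A$. It passes through a contracted node, since otherwise it would be a knot of $G$ outside $A$. It passes through at most two, since they are sources on $C'$. Its arcs form at most four directed paths of $G$. For each contracted node $an(C)$ on $C'$, add the knot $C$, and directed paths to $C$ from the tails of the two arcs of $C'$ leaving that node.

The result is a connected union of at most $4+2\cdot6=16$ directed paths. It contains $C$ and also a cycle through an arc of $C'$, which contradicts $\mathcal E$. Thus $K\subseteq A$ on $\mathcal E$, and Markov's inequality gives the displayed bound.

The number of steps follows from Theorem 4.1. By Lemma 4.1, at most $2n+|E|+|K|2^{|K|}$ pairs of a vertex and a parent set occur in a confined class. By Lemma 2.1, each pair yields at most $n$ neighbors. Finally, $|E|\le cn$ whp. □

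The same bound shows that for $c=o(\log n)$ the number of steps is $|E|+n^{o(1)}$ whp.

We record some standard estimates for the next two sections. Sharper results on ancestor sets are given by Pittel and Tungol (2001).

**Lemma 5.2.** *For fixed $c$, the following hold whp.*

1. *All degrees are at most $\log n$.*
2. *All directed paths have at most $h=\lceil 2\log n/\log\log n\rceil$ arcs.*
3. *Any two vertices are joined by at most two directed paths.*
4. *Every vertex has $O(\log n)$ ancestors and descendants.*

*Proof.* The expected number of vertices of degree at least $k$, and that of directed paths with $k$ arcs, are both at most $nc^k/k!$. This gives statements 1 and 2. Three paths with the same ends contain two different cycles, so statement 3 holds on $\mathcal E$.

For statement 4, examine the vertices $v-1,v-2,\dots,1$ in turn, and let $Z$ count the ancestors of $v$ found so far. Each step raises $Z$ by one with probability at most $pZ$. It therefore multiplies the expectation of $Z(Z+1)\cdots(Z+k-1)$ by at most $1+pk$. Hence $\mathbb E|an(v)|^k\le k!\,e^{ck}$, and $\Pr(|an(v)|\ge e^{c+1}k)\le e^{-k}$. Take $k=\lceil2\log n\rceil$. Descendants are treated symmetrically. □

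## 6 The RCAR Neighborhood

A call to RCAR with parameter $r\ge1$ draws a number uniformly from $\{0,\dots,r\}$. It then reverses a uniformly chosen covered arc that many times (Castelo and Kočka, 2002). The *pooled neighborhood* of $t$ consecutive calls consists of all single-arc additions and removals in the $t$ DAGs returned.

Walks by covered reversals can mix exponentially slowly (Bernstein and Tetali, 2017). We show that RCAR nevertheless covers the boundary quickly on the classes that the hill-climber visits.

Recall the structure of a class (Andersson et al., 1997). The undirected edges of its essential graph form chordal *chain components*. All vertices of a component have the same parents outside it. The members of the class are obtained by independently giving each component an acyclic orientation without immoralities. Each such orientation has a unique source (see Bernstein and Tetali, 2017, Proposition 2).

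**Lemma 6.1.** *Suppose that each chain component of a class has at most $M$ such orientations. From any member, the pooled neighborhood of $8nM^2\lceil\log_2(n^4M)\rceil$ calls is the whole inclusion boundary with probability at least $1-n^{-3}$.*

*Proof.* We may assume that the class has more than one member. By Lemma 2.1, it suffices that each orientation of each component is returned by some call. Fix one of these at most $nM$ targets.

Let each covered arc be reversed at rate one in continuous time. The successive states are those of the walk used by RCAR. Whether an arc is covered depends only on its own component. So the chosen component performs a walk, with rate one on every edge, on a connected graph with at most $M$ states. Its commute times equal the number of states times an effective resistance, so its expected hitting times are at most $M^2$.

At most one covered arc points into each vertex, so the total rate is at most $n$. From any state, the next visit to the target therefore takes at most $1+nM^2\le2nM^2$ reversals in expectation.

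Whatever the past, a given reversal ends its call with probability at least $1/r$. So the target is returned after at most $2rnM^2$ reversals in expectation. Calls have mean length $r/2$, and Wald's identity bounds the expected number of calls by $4nM^2$. Each block of $8nM^2$ calls thus succeeds with conditional probability at least $1/2$. A union bound over the targets finishes the proof. □

**Theorem 6.1.** *Fix $c$ and $r\geq 1$. Whp, $G\sim\mathcal D(n,c)$ has the following property. From every member of every confined class, the pooled neighborhood of $\lceil n\log^4n\rceil$ calls is the whole inclusion boundary with probability at least $1-n^{-3}$.*

*Proof.* Consider a chain component of a confined class. By Lemma 4.1, each outer vertex is the head in $G$ of at most one of its edges. So its image in $Q$ is a tree directed away from one node, and it meets at most one cell. By Lemma 5.2 it has $O((|K|+1)\log n)$ vertices.

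Its outer edges lie in no triangle, so by chordality they are bridges. They must therefore point away from the source. An orientation is thus determined by its source and its restriction to the cell. Hence we may take $M=O((|K|+1)!\log n)$, which is $O_P(\log n)$ by Theorem 5.1. Lemma 6.1 then requires only $O_P(n\log^3n)$ calls. □

A run has $O(n)$ steps. With an accurate score, a search in the space of DAGs that uses pooled neighborhoods therefore follows a run of the exact hill-climber whp.

## 7 Learning from Finite Data

Let $P$ be Gaussian with mean zero and covariance matrix $\Sigma$. Write $\rho(x,y\mid S)$ for its partial correlations. Then $I(x;y\mid S)=\psi(|\rho(x,y\mid S)|)$, where $\psi(t)=-\frac12\log(1-t^2)$.

We score a DAG $H$ by its average maximized log-likelihood minus
$$\lambda\sum_v|pa_H(v)|^2.$$
A covered reversal exchanges two in-degrees, so equivalent DAGs receive equal scores. As with the categorical parameter count, the cost of an arc grows with the size of the parent set. This growth is needed only to break the tie in alternative 3 of Lemma 4.4.

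We use three parameters.

- $q\ge1$ is an upper bound on the in-degrees of $G$ and the sizes of its cells.
- $\kappa=\max_v\Sigma_{vv}(\Sigma^{-1})_{vv}$.
- $\gamma\in(0,1]$ is a lower bound on $|\rho(u,v)|$ for the outer arcs $u\to v$, and on the nonzero $|\rho(x,y\mid S)|$ with $\{x,y\}\cup S$ inside one cell.

All other nonzero partial correlations may be arbitrarily small. Put $\eta=\gamma^2/\kappa$.

**Lemma 7.1.** *The squared partial correlation before a strict reduction is at most $1-\eta$ times the one after it.*

*Proof.* Every partial correlation satisfies
$$1-\rho^2(x,u\mid S)=\frac{\operatorname{Var}(x\mid S,u)}{\operatorname{Var}(x\mid S)}\ge\frac1\kappa.$$
Let $R^2$ be the squared multiple correlation of $y$ on $S$, and let $\rho=\rho(x,y)$. Direct computation gives the following factors for R1 to R4:
$$\rho^2(x,u\mid S),\qquad 1-\frac{R^2(1-\rho^2)}{1-\rho^2R^2},\qquad 1-R^2,\qquad\rho^2(y,w\mid x).$$
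If $S$ contains a partner of $y$, then $R^2\ge\gamma^2$. So each factor is at most $1-\eta$. □

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. If $n\geq 2$ and*
$$\frac{Cq^2\log n}N\le\lambda\le\frac{\gamma^6}{100\,\kappa^2q},$$
*then with probability at least $1-1/n$ the hill-climber and GES, given $N$ independent records, return the class of $G$ in at most $|E|+2\nu(G)$ steps.*

*Proof.* We first control the sample correlations. The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). By a union bound, with probability at least $1-1/n$, all sets $T$ of at most $q+2$ vertices satisfy
$$(1-\xi)\Sigma_T\preceq\hat\Sigma_T\preceq(1+\xi)\Sigma_T,\qquad \xi=O\big(\sqrt{q\log n/N}\big).$$
These inequalities pass to Schur complements. Hence all sample partial correlations with $|S|\le q$ are within some $\varepsilon=O(\xi)$ of the true ones. For large $C$ we have $q\varepsilon^2<\lambda$, and therefore $\varepsilon<\eta\gamma/10$.

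We show that on this event the score is accurate, so that Lemma 4.5 applies. By Lemma 4.1, all parent sets in confined classes have at most $q$ vertices. An addition changes the score by $\psi(|\hat\rho|)-(2|S|+1)\lambda$.

*(S1).* Take a safe addition with the largest $|\rho|$. Call this value $g$, and its sample version $t$. By Lemma 4.2, together with R3 in the case of an outer arc, $g\ge\gamma$. So $t\ge\gamma/2$.

Consider an addition that has zero gain or satisfies alternative 1 of Lemma 4.4. By Lemma 7.1 it has $|\rho|\le g\sqrt{1-\eta}\le g-\eta\gamma/2$. Its sample version $t'$ is then at most $t-\eta\gamma/4$, and
$$\psi(t)-\psi(t')\ge\frac{t(t-t')}2\ge\frac{\eta\gamma^2}{16}>4q\lambda.$$
The same bound holds with $t'=0$. The safe addition pays a penalty of at most $(2q+1)\lambda$, and a removal raises the score by at most $(2q-1)\lambda$. So the safe addition raises the score, and beats all these additions and all removals.

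In alternative 3, the chain rule writes $\hat I(x;S\mid y)$ as a sum of at most $q$ terms with true partial correlation zero. Hence
$$\hat I(x;y\mid S)-\hat I(x;y)\le\hat I(x;S\mid y)\le q\psi(\varepsilon)\le q\varepsilon^2<\lambda.$$
The extra penalty is at least $2\lambda$, so the safe addition $(y,x\mid\emptyset)$ wins. This proves (S1).

*(S2).* A move with zero gain changes the average log-likelihood by less than $\lambda$. So at an I-map all additions lower the score, and all removals with zero gain raise it.

By Lemma 4.1, the triple of any other removal either lies in one cell, or belongs to an outer arc $u\to v$ with $S\subseteq pa(v)$. In both cases $|\rho|\ge\gamma$. The removal loses at least $\psi(\gamma/2)\ge\gamma^2/8>2q\lambda$ in average log-likelihood, so it lowers the score. □

For bounded $q$, $\kappa$ and $1/\gamma$, a sample of size $O(\log n)$ therefore suffices. In the random model we can verify the hypotheses outright.

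**Theorem 7.2.** *Fix $c>0$ and $0<a<b$. Let $G\sim\mathcal D(n,c)$ and*
$$X_v=\sum_{u\in pa(v)}\beta_{uv}X_u+Z_v,$$
*where the $Z_v$ are independent standard normal variables. Let the $\beta_{uv}$ be drawn independently from a fixed density supported on $\{a\le|\beta|\le b\}$. Take $\lambda=N^{-1/2}$, and suppose that either*

1. *$b\le1$ and $N\ge(\log n)^{17}$, or*
2. *$N\ge n^\delta$ for some fixed $\delta>0$.*

*Then whp the hill-climber and GES return exactly the class of $G$, in $|E|+O_P(1)$ steps.*

*Proof.* Almost every choice of coefficients and noise variances is faithful (Spirtes et al., 1993). Rescaling the variables shows that the same holds for almost every choice of coefficients with unit noise variances.

The variance of $X_v$ is the sum of the squared total effects of its ancestors. By Lemma 5.2, whp all variances are at most
$$L=C'\max(1,b)^{2h}\log n,$$
where $C'$ depends only on $c$. Also $(\Sigma^{-1})_{vv}=1+\sum_{w:\,v\to w}\beta_{vw}^2$. Thus $\kappa\le L(1+b^2\log n)$, and whp we may take $q=\lceil\log n\rceil$.

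Put $\gamma=a/\sqrt L$. The parents of an outer vertex are independent, so each outer arc satisfies
$$|\rho(u,v)|=|\beta_{uv}|\sqrt{\Sigma_{uu}/\Sigma_{vv}}\ge\gamma.$$

The core is ancestral, so its distribution depends only on its own arcs and coefficients. For each $k$ there are finitely many DAGs on at most $k$ vertices. On each of them, the nonzero absolute partial correlations are bounded below by a positive random variable whose law does not depend on $n$. Since $|K|=O_P(1)$ and $\gamma\to0$, whp all nonzero partial correlations inside the cells have magnitude at least $\gamma$.

For $b\le1$, the upper bound on $\lambda$ in Theorem 7.1 is $\Omega((\log n)^{-8})$. For any fixed $b$ it is $n^{-o(1)}$. The lower bound is $O((\log n)^3/N)$. In both cases $\lambda=N^{-1/2}$ lies between the two bounds for large $n$. □

## 8 Conclusion

The false arcs that an inclusion driven search inserts stay within a part of the true graph that does not depend on the distribution. In a sparse random DAG this part has bounded size. The search path is then optimal up to an additive constant, its neighborhoods can be generated by RCAR, and it can be followed with far fewer records than variables.

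We have not optimized the constants or the powers of the logarithm. Our bound on the core grows exponentially with the average degree. The results are therefore consistent with the over-insertion that Nazaret and Blei (2024) observe on small, denser graphs. Two questions remain open:

- Theorem 6.1 pools many calls to RCAR before each step. How large is the detour when only one call is made per step, as in the HCMC algorithm of Castelo and Kočka?
- Does Theorem 7.2 also hold with a penalty linear in the number of arcs, where the tie in Lemma 4.4 is broken by sampling noise?
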